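# Blind separation of piecewise stationary sources in polynomial time down to the low-degree threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear mixture of $d$ independent sources is observed in $M$ stationary blocks, with $N$ independent samples in total. We ask how large $N$ must be before a fast algorithm can extract a given source, using both its changing variance and its kurtosis. We assume that $M$ is fixed, the block boundaries are known, the variances are bounded above and below, each moment is bounded, and $d\le N^{1-\varepsilon}$. Let $\kappa_j$ be the largest absolute fourth cumulant of source $j$, and $r_j(k)$ the distance from its variance profile to the $k$-th nearest profile. Put

$$N_j^*=\max_{2\le k\le d}\min\{k/r_j(k)^2,\;k^2/\kappa_j^2\}.$$

One polynomial-time algorithm, given neither profiles nor distributions, extracts every source with $N_j^*\le N^{1-\varepsilon}$. Its residual interference is at most $N^\varepsilon$ times the Cramér–Rao bound of an explicit reference model with the same profiles and comparable $\kappa_j$. Conversely, if $N_j^*\ge N^{1+\varepsilon}$ in that model, extraction fails either for all estimators or for all polynomial estimators of degree up to $N^{\varepsilon/50}$, even when their coefficients are arbitrary functions of the sample covariances. Both results hold for every configuration of profiles and include Gaussian and nearly Gaussian sources.

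*Keywords:* Independent component analysis; Piecewise stationary model; Sample complexity; Joint diagonalization; Low-degree polynomials

## 1. Introduction

Blind source separation starts from the model

$$\mathbf X=\mathbf A\mathbf S, \tag{1}$$

where the rows of the $d\times N$ matrix $\mathbf S$ are independent signals and $\mathbf A$ is an unknown invertible matrix. The signals can be recovered through their non-Gaussianity [2] or through changes of their variances [3]. The piecewise stationary model allows both [4,5]. For this model, Koldovský, Málek, Tichavský, Deville and Hosseini [1] proposed Block EFICA, motivated in part by the misconvergence of likelihood optimization on larger mixtures. Their analysis keeps $d$ fixed and starts the iteration at the true solution. It leaves open how much data is needed to find that solution, and what the combination of the two properties saves.

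Each property has since been studied separately for large $d$. For stationary sources with kurtoses bounded away from zero, Auddy and Yuan [6] showed that about $d$ samples suffice statistically and about $d^2$ suffice in polynomial time. They also proved a low-degree lower bound near $d^2$. Their moment assumptions are weaker than ours.

For Gaussian sources, Bi et al. [7] showed that the error is governed by the sum of inverse squared distances between variance profiles. They give blind estimators for separated profiles. For arbitrary profiles they attain the optimal risk by a multiscale filter that is told the profiles and the pooled covariance. They leave open its computational efficiency and the case of unknown profiles.

This paper treats the combined model for a fixed number of blocks, under the boundedness assumptions of Section 2. It determines the critical record length of each source, up to factors $N^\varepsilon$, for arbitrary profiles and arbitrarily weak kurtosis. Sufficiency is proved by a blind polynomial-time algorithm. Its Gaussian case answers both questions of [7], with high probability and up to $N^\varepsilon$. Necessity is proved, in a reference model, against low-degree polynomials [8]. This is a standard form of evidence for hardness, not a proof against all polynomial-time algorithms.

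Several ingredients are borrowed. Quadratic pencils built from independent batches and multiscale filtering appear in [7]. Weighted cumulant matrices go back to FOBI [10], random contractions are used in tensor decomposition [11,12], and matrix inversion from independent samples appears in [13]. The Hermite count in the lower bound follows work on non-Gaussian component analysis [6,9]. The main new tool is a filter whose error bounds can be propagated through all scales and checked from the data. It handles covariances and cumulants in the same way.

Section 2 specifies the model and Section 3 gives the lower bounds. Section 4 describes the algorithm, Section 5 analyzes it, and Section 6 gives examples. Longer proofs are in the appendices.

## 2. Piecewise stationary model

Block $l=1,\dots,M$ consists of $n=N/M$ i.i.d. realizations of $\mathbf x^{(l)}=\mathbf A\mathbf s^{(l)}$. The blocks are independent. The entries $s_i^{(l)}$ are independent, with mean zero and variance $p_i^{(l)}$. For a constant $B\ge2$, we assume

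$$B^{-1}\le p_i^{(l)}\le B,\qquad \frac1M\sum_l p_i^{(l)}=1,\qquad (\mathrm E|s_i^{(l)}|^q)^{1/q}\le(Bq)^B\quad(q\ge1). \tag{2}$$

The middle condition only fixes the scales. The last one admits, for suitable $B$, any fixed generalized Gaussian law.

The *profile* of source $i$ is $\mathbf p_i=(p_i^{(1)},\dots,p_i^{(M)})$. Its fourth cumulants are $\gamma_i^{(l)}$, and $\kappa_i=\max_l|\gamma_i^{(l)}|$. (In [1], $\kappa$ denotes a Fisher information instead.) A de-mixing vector $\mathbf w$ with gain $\mathbf g=\mathbf A^T\mathbf w$ has the interference-to-signal ratio

$$\mathrm{ISR}_j(\mathbf w)=\sum_{i\ne j}g_i^2/g_j^2 .$$

Throughout, $M$, $B$ and $\varepsilon\in(0,1)$ are fixed, $N$ is large, and $2\le d\le N^{1-\varepsilon}$. Everything else may depend on $N$. Constants $C$ depend only on $M,B,\varepsilon$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

## 3. Lower bounds on accuracy and record length

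Let $0=r_j(1)\le\dots\le r_j(d)$ be the ordered distances $\|\mathbf p_i-\mathbf p_j\|$. With $1/0=\infty$, define

$$N_j^*=\max_{2\le k\le d}\min\Big\{\frac{k}{r_j(k)^2},\frac{k^2}{\kappa_j^2}\Big\},\qquad V_j=\sum_{i\ne j}\frac1{\|\mathbf p_i-\mathbf p_j\|^2+\kappa_j^2}. \tag{3}$$

The term of $V_j$ that corresponds to $r_j(k)$ is at most $N_j^*/k$. Hence

$$V_j\le N_j^*\log d. \tag{4}$$

Given the profiles, an index $j$ and a value $\kappa_j\le1/(8B^2)$, the *reference model* has all variables Gaussian except

$$s_j^{(1)}=\sigma\big(\tau\xi+\sqrt{1-\tau^2}\,\zeta\big),\qquad \sigma^2=p_j^{(1)},\quad 2\tau^4\sigma^4=\kappa_j. \tag{5}$$

Here $\xi$ is a random sign, $\zeta$ is an independent standard Gaussian variable, and $0\le\tau\le1/2$. Since $\kappa_j\le C$ under (2), capping $\kappa_j$ at $1/(8B^2)$ changes (3) only by constant factors.

### 3.1. Cramér–Rao bound

In the reference model, the bound of [4] and [1, Eq. (8)] on the variance of $g_i$, $i\ne j$, is $\beta/(N(\alpha\beta-1))$, where

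$$\alpha=\frac1M\sum_l\frac{p_i^{(l)}}{p_j^{(l)}}I_l,\qquad \beta=\frac1M\sum_l\frac{p_j^{(l)}}{p_i^{(l)}},$$

and $I_l$ is the Fisher information of the standardized $s_j^{(l)}$. Only $I_1$ differs from one. The score of the standardized law (5) is

$$\psi(x)=\frac{x-\tau\tanh(\tau x/(1-\tau^2))}{1-\tau^2}=x+O\big(\tau^4(|x|+|x|^3)\big),$$

so $I_1-1=\mathrm E(\psi(x)-x)^2\le C\kappa_j^2$. With $a_l=p_i^{(l)}/p_j^{(l)}$, this gives

$$\alpha\beta-1\le\frac1{2M^2}\sum_{l,l'}\frac{(a_l-a_{l'})^2}{a_la_{l'}}+C\kappa_j^2\le C(\|\mathbf p_i-\mathbf p_j\|^2+\kappa_j^2).$$

The Cramér–Rao bound on $\mathrm{ISR}_j$ in this model is therefore at least $V_j/(CN)$. For other distributions it can be smaller.

### 3.2. Bound on the record length

Let $\mathcal W=(\mathbf X^{(l)}\mathbf X^{(l)T})_{l\le M}$ collect the unnormalized sample covariances of the blocks.

**Theorem 1.** *Consider a reference model with $N_j^*\ge N^{1+\varepsilon}$. There is a distribution of orthogonal matrices $\mathbf A$ for which one of the following holds, with $\mathbf u=\mathbf A\mathbf e_j$.*

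*(a) Every unit-norm estimator $\mathbf w$ satisfies $\mathrm E(\mathbf w^T\mathbf u)^2\le\frac12+o(1)$.*

*(b) With probability $1-o(1)$ over $\mathcal W$, every vector $\mathbf w$ of polynomials in $\mathbf X$ of degree at most $N^{\varepsilon/50}$ satisfies*

$$\mathrm E[(\mathbf w^T\mathbf u)^2\mid\mathcal W]\le CN^{-\varepsilon/8}\,\mathrm E[\|\mathbf w\|^2\mid\mathcal W]. \tag{6}$$

*The estimators may know all source distributions. In (b), the coefficients may be arbitrary functions of $\mathcal W$.*

**Proof.** See Appendix A.

Inequality (6) says that the wanted source receives a vanishing share of the mean squared gain. Unlimited computation on the covariances is allowed, including exact maximization of the Gaussian likelihood.

## 4. Multiscale filtering algorithm

Put $R=N^{\varepsilon/100}$, $T=\lceil50/\varepsilon\rceil$ and $h_t=R^{-t}$ for $0\le t\le T$. Let $L$ be a sufficiently large constant integer.

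Each block is cut into a constant number of batches. **Every occurrence of a measurement or a filter in a formula, including each factor of a power, is an independent copy computed from new batches.** The algorithm has polynomially many branches, and different branches may share batches. An undefined inverse, quotient or projector is replaced by zero.

### 4.1. Measurements

For independent copies $\mathbf H_0,\dots,\mathbf H_L$ of a random matrix $\mathbf H$, define $\mathrm{Inv}(\mathbf H)=\boldsymbol\Phi_L$ by

$$\boldsymbol\Phi_0=\mathbf H_0^{-1},\qquad \boldsymbol\Phi_k=\boldsymbol\Phi_{k-1}+\mathbf H_0^{-1}(\mathbf I-\mathbf H_k\boldsymbol\Phi_{k-1}). \tag{7}$$

Let $\widehat{\mathbf C}_l$ be the sample covariance of a batch from block $l$, and put $\boldsymbol\Omega=\mathrm{Inv}(M^{-1}\sum_l\widehat{\mathbf C}_l)$. The *variance measurements* are the matrices $\widehat{\mathbf C}_l\boldsymbol\Omega$.

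For a pair of samples $\mathbf x,\mathbf y$ from block $l$, put $\boldsymbol\Xi_1=\mathbf x\mathbf x^T-\mathbf y\mathbf y^T$ and $\boldsymbol\Xi_2=\mathbf x\mathbf y^T+\mathbf y\mathbf x^T$. Given a matrix $\mathbf G$, compute $\mathbf G'=\boldsymbol\Omega\mathbf G$ and the *cumulant measurement*

$$\widehat{\mathbf K}_l(\mathbf G)=\tfrac12\,\mathrm{mean}\big[\mathrm{tr}(\mathbf G'\boldsymbol\Xi_1)\boldsymbol\Xi_1-\mathrm{tr}(\mathbf G'\boldsymbol\Xi_2)\boldsymbol\Xi_2\big]\,\boldsymbol\Omega. \tag{8}$$

The mean runs over disjoint pairs in a batch.

A *family* $(\widehat{\mathbf D}_a)$ consists of the $M$ variance measurements and at most $T+1$ measurements $\widehat{\mathbf K}_l(\mathbf G/\|\mathbf G\|_F)$. The matrices $\mathbf G$ are held fixed when the family is measured again. The *variance family* has no cumulant members.

### 4.2. Filters

Given a family and a *centre* $\mathbf c=(c_a)$, set $\mathbf F_0=\mathbf I$ and

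$$\mathbf Y_a=h_{t+1}^{-1}\mathbf F_t^2(\widehat{\mathbf D}_a-c_a\mathbf I)\mathbf F_t^2,\qquad \mathbf H=\mathbf I+\sum_a\mathbf Y_a\mathbf Y_a',\qquad \mathbf F_{t+1}=\big(\mathbf F_t^4\,\mathrm{Inv}(\mathbf H)\,\mathbf F_t^4\big)^{2L}, \tag{9}$$

where $\mathbf Y_a'$ is an independent copy of $\mathbf Y_a$. The matrix $\mathbf F_t$ is designed to pass the sources whose joint eigenvalues lie within about $h_t$ of $\mathbf c$. Centres range over a grid that approximates every point of a sufficiently large fixed cube within $1/N$.

### 4.3. Extraction test

Compute one copy of each $\mathbf F_t$. Let $n_t$ be the number of its singular values above $1/4$, and put

$$\widehat V_t=\sum_{s\le t}n_sh_s^{-2}.$$

Level $t$ is *accepted* if $\widehat V_t\le NR^{-11}$, $n_t=1$ and $\|\mathbf F_t\|\ge3/4$. The test then returns the dominant unit left eigenvector of that copy, with *score* $\widehat V_t$.

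### 4.4. Proposed algorithm

**MF1** Whiten the data using one pooled batch.

**MF2** For every block $l$ and every centre of the variance family, compute $\mathbf F_0,\dots,\mathbf F_T$. Form an *enlarged family* by appending $\widehat{\mathbf K}_l(\mathbf F_t/\|\mathbf F_t\|_F)$ for all $t$, with these matrices held fixed.

**MF3** For every enlarged family, centre and level, let $\mathbf F$ be the corresponding filter. For each of $N^C$ independent standard Gaussian matrices $\boldsymbol\Psi_0$, iterate

$$\mathbf G_s=\mathbf F\boldsymbol\Psi_s\mathbf F,\qquad \boldsymbol\Psi_{s+1}=\widehat{\mathbf K}_l(\mathbf G_s). \tag{10}$$

Let $\boldsymbol\Pi$ be the spectral projector of the dominant eigenvalue of $\mathbf G_L$, and put $\mathbf G=\mathbf F\boldsymbol\Pi\mathbf F$. Form a *final family* by appending $\widehat{\mathbf K}_l(\mathbf G/\|\mathbf G\|_F)$ to the variance family.

**MF4** Run the extraction test on the variance family and on every final family, at every centre. Group the returned vectors whose inner products exceed $1/2$ in modulus. Keep the vector of smallest score in each group.

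Step MF2 removes neighbours whose kurtosis is much stronger than that of the target. Step MF3 breaks the ties among those that remain.

## 5. Performance analysis

**Theorem 2.** *Under the assumptions of Section 2, the algorithm uses only $\mathbf X,M,B,\varepsilon$. It performs $N^{O(1)}$ real arithmetic operations and matrix decompositions, with an exponent depending on $M,B,\varepsilon$. For large $N$ and every invertible $\mathbf A$, the following hold with probability at least $1-1/N$.*

*(i) The returned vectors extract distinct sources, each with ISR at most $N^{-\varepsilon/20}$.*

*(ii) For every $j$ with $N_j^*\le N^{1-\varepsilon}$, one returned vector satisfies*

$$\mathrm{ISR}_j\le N^{\varepsilon/2}\,V_j/N. \tag{11}$$

In particular, the whole mixture is separated when $\max_jN_j^*\le N^{1-\varepsilon}$. Sources that are not identifiable do not prevent the extraction of the others.

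### 5.1. Error calculus

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-D})$ for every fixed $D$. As in [14], $X\prec Y$ means that $X\le N^aY$ w.o.p. for every fixed $a>0$. These statements are uniform in all deterministic parameters, so they survive polynomial-size union bounds.

Write $\mathbf Z=\mathcal N(v)$ if, uniformly over deterministic $\mathbf P,\mathbf Q$,

$$\|\mathbf P\mathbf Z\mathbf Q\|\prec v\,(\|\mathbf P\|_F\|\mathbf Q\|+\|\mathbf P\|\|\mathbf Q\|_F). \tag{12}$$

By conditioning, (12) also holds for $(\mathbf P,\mathbf Q)$ independent of $\mathbf Z$. We use three consequences.

- If $\|\mathbf Z\|\prec v$, then $\mathbf Z=\mathcal N(v)$.
- If $\mathbf Z=\mathcal N(v)$ is independent of $(\mathbf P,\mathbf Q)$ and $\|\mathbf P\|\|\mathbf Q\|\prec a$, then $\mathbf P\mathbf Z\mathbf Q=\mathcal N(av)$.
- Under the same independence, applying (12) to each entry gives $\|\mathbf P\mathbf Z\mathbf Q\|_F\prec v\|\mathbf P\|_F\|\mathbf Q\|_F$.

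From now on, measurements and filters are written in source coordinates, that is, $\mathbf F$ stands for $\mathbf A^{-1}\mathbf F\mathbf A$. Products, inverses and spectral projectors commute with this change.

**Lemma 1.** *After MF1, the singular values of $\mathbf A$ are $1+o(1)$ w.o.p. Moreover, for fixed $\mathbf G$,*

$$\widehat{\mathbf C}_l\boldsymbol\Omega=\mathrm{diag}(p_i^{(l)})+\mathcal N(N^{-1/2}),\qquad \widehat{\mathbf K}_l(\mathbf G)=\mathrm{diag}(\gamma_i^{(l)}G_{ii})+\mathcal N(\|\mathbf G\|_FN^{-1/2}).$$

**Proof.** See Appendix B.

We condition on a successful MF1. Norms and singular values computed by the algorithm then agree with those in source coordinates up to factors $1+o(1)$.

Each family measures bounded diagonal matrices $\mathbf D_a$ with errors $\mathcal N(N^{-1/2})$. Call $\boldsymbol\theta_i=((\mathbf D_a)_{ii})_a$ the *signature* of source $i$. For a centre $\mathbf c$ and a scale $h$, put

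$$\rho_i=\|\boldsymbol\theta_i-\mathbf c\|,\quad \lambda_i=h+\rho_i,\quad \boldsymbol\Lambda=\mathrm{diag}(\lambda_i),\quad V(h)=\sum_i\lambda_i^{-2},\quad \eta(h)=\sqrt{V(h)/N}.$$

The function $\eta$ is decreasing, while $h\eta(h)$ is nondecreasing.

### 5.2. Accuracy of the filters

A random matrix $\mathbf F=\bar{\mathbf F}+\delta\mathbf F$, with $\bar{\mathbf F}=\mathrm{diag}(f_i)$ deterministic, is an *$h$-filter* if the following hold with $\eta=\eta(h)$.

- **(F1)** $0\le f_i\le1$ and $1-C\rho_i^2/h^2\le f_i\le Ch^2/\lambda_i^2$.
- **(F2)** Both $\boldsymbol\Lambda\,\delta\mathbf F$ and $\delta\mathbf F\,\boldsymbol\Lambda$ are $\mathcal N(N^{-1/2})$.
- **(F3)** $\|\delta\mathbf F\|\prec\eta$.
- **(F4)** $\|\mathbf F\|_F\prec h\eta\sqrt N$, and the $i$-th row and column of $\delta\mathbf F$ have norm $\prec\eta h/\lambda_i$.

**Proposition 1.** *Fix a family and a centre. If $t=0$ or $\eta(h_{t-1})\le R^{-4}$, then $\mathbf F_t$ is an $h_t$-filter.*

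**Proof.** See Appendix B.

The hypothesis restricts only the sum $V(h)$. The spectral norm of the measurement error may be far larger than $h$.

**Proposition 2.** *Fix a family and put $V_j^\theta=\sum_{i\ne j}\|\boldsymbol\theta_i-\boldsymbol\theta_j\|^{-2}$. The following hold w.o.p.*

*(i) Every vector returned by the test with score $\widehat V$ has $\mathrm{ISR}_i\le R^3\widehat V/N$ for some $i$.*

*(ii) If $V_j^\theta\le NR^{-14}$, some centre yields such a vector with $i=j$ and $\widehat V\le R^3V_j^\theta$.*

**Proof.** See Appendix C.

### 5.3. Use of kurtosis

**Proposition 3.** *If $N_j^*\le N^{1-\varepsilon}$, then w.o.p. one of the families tested in MF4 has $V_j^\theta\le2V_j$.*

**Proof.** See Appendix D.

**Proof of Theorem 2.** All recursions have constant depth and branching, and all grids have constant dimension. This gives the running time and the constant number of batches.

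Each family is tested on new batches, so Proposition 2 holds for all tested families simultaneously. Every accepted vector has ISR at most $R^{-8}$ for some source. As $\mathbf A$ is nearly orthogonal, two such vectors have absolute inner product $1-o(1)$ if they extract the same source, and $o(1)$ otherwise. This proves (i).

For (ii), Proposition 3 and (4) give a family with $V_j^\theta\le2V_j\le NR^{-14}$. The smallest score in the group of source $j$ is then at most $2R^3V_j$. The selected vector has $\mathrm{ISR}_j\le2R^6V_j/N$, which implies (11). ∎

## 6. Examples

The following orders are obtained directly from (3). A lattice is a configuration with $r_j(k)\asymp(k/d)^{1/(M-1)}$ for $k\ge2$.

| Profiles | Order of $N_j^*$ |
|---|---|
| All equal | $d^2/\kappa_j^2$ |
| Lattice, $M=2$ | $\min\{d^2,\ d^{4/3}\kappa_j^{-2/3}\}$ |
| Lattice, $M\ge3$ | $d$ |
| Lattice of groups of $m\ge2$ equal profiles, $M\ge3$ | $\max\{d,\ m^2/\kappa_j^2\}$ |

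The first row with constant kurtosis agrees with [6], and the Gaussian lattices agree with [7].

In the last row, take $m=\sqrt d$ and constant kurtoses. Gaussian sources with these profiles are not identifiable, and stationary sources with these kurtoses have critical length $d^2$. With both properties, $d^{1+\delta}$ samples suffice in polynomial time for every fixed $\delta>0$.

In general, choosing the better of the two marginal thresholds amounts to exchanging the maximum and the minimum in (3). The combined method gains because it can use a different property for each group size $k$.

## 7. Conclusions

For a fixed number of known blocks and sources satisfying (2), formula (3) gives, up to $N^\varepsilon$, a record length that suffices for blind extraction in polynomial time. In the reference model, the same length is necessary in the sense of Theorem 1, and above it the algorithm comes within $N^\varepsilon$ of the Cramér–Rao bound.

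The number of batches and the exponent of the running time are very large, so the algorithm is not a practical replacement for Block EFICA. A practical version, the removal of the factor $N^\varepsilon$, and a growing number of blocks are not treated here.

## Appendix A. Proof of Theorem 1

Choose $k\ge2$ such that $r=r_j(k)$ and $\kappa=\kappa_j$ satisfy

$$Nr^2\le N^{-\varepsilon}k,\qquad N\kappa^2\le N^{-\varepsilon}k^2. \tag{13}$$

Let $b_a=\mathrm EH_a(\xi)$, where $H_a$ is the orthonormal Hermite polynomial. Then $b_1=b_2=b_3=0$. Also $|b_a|\le C$, by Cramér's inequality $|H_a(x)|\le Ce^{x^2/4}$.

**Small $k$.** Suppose $k\le N^{\varepsilon/4}$. Then $N(r_j(2)^2+\kappa^2)\to0$. Let $\mathbf A$ be a uniform rotation in the plane of source $j$ and its nearest neighbour.

The $\chi^2$ divergence of (5) from the Gaussian law is $\sum_{a\ge4}\tau^{2a}b_a^2\le C\kappa^2$. Changing the neighbour's profile to $\mathbf p_j$ costs Kullback–Leibler divergence $O(Nr_j(2)^2)$. By Pinsker's inequality, the law of the data is thus within $o(1)$ in total variation of a law that does not depend on $\mathbf A$. Since $\mathrm E\,\mathbf u\mathbf u^T\preceq\mathbf I/2$, (a) follows.

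Now let $k>N^{\varepsilon/4}$, and note that $k\le d=o(n)$. Let $J\ni j$ index the $k$ nearest profiles. Let $\mathbf A$ act as a Haar matrix $\mathbf U\in SO(k)$ on these coordinates and as the identity elsewhere. Denote the joint law of $(\mathbf U,\mathbf X)$ by $\mathbb P$, and the same law with $\tau=0$ by $\mathbb Q$.

**Standard facts.** We use the following results [15–17].

1. In the Frobenius metric, $SO(m)$ has Ricci curvature $(m-2)/4$. If the Ricci tensor plus the Hessian of a potential $\phi$ is at least $\varrho>0$, then under the law proportional to $e^{-\phi}$, centred 1-Lipschitz functions have $q$-th absolute moments at most $(Cq/\varrho)^{q/2}$.

2. Polynomials of degree at most $a$ on $SO(n)$ lie in the Laplace eigenspaces with eigenvalues at most $a(a+n-2)/2$. A spherical harmonic of degree $a$, evaluated at a rotated fixed unit vector, has exactly this eigenvalue. The heat semigroup at time $t$ contracts $L^2$ into $L^p$ when $p-1\le e^{(n-2)t/2}$. Hence, for $a\le n-2$ and $p\ge2$, such polynomials satisfy
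$$\|f\|_p\le(p-1)^{2a}\|f\|_2. \tag{14}$$
By Minkowski's inequality, this also holds for vector-valued $f$.

3. The Gegenbauer polynomial of $S^{n-1}$ with $P_q(1)=1$ is $P_q(t)=\mathrm E(t+\mathrm i\sqrt{1-t^2}\,y)^q$, where $y$ is a coordinate of a uniform point of $S^{n-2}$. Hence
$$|P_q(t)|\le C^q\big(|t|^q+(q/n)^{q/2}\big). \tag{15}$$

**Step 1: the covariances leave $\mathbf u$ spread out.** Let $\mathbf W_l=\mathbf X^{(l)}\mathbf X^{(l)T}$, and let $\mathbf E_l$ be its $J\times J$ block minus $np_j^{(l)}\mathbf I$. The reference sources have Gaussian-bounded tails, and $nr\le\sqrt{nk}$. Covariance concentration therefore gives $\max_l\|\mathbf E_l\|\le C\sqrt{nk}$ with $\mathbb P$-probability $1-o(1)$. Fix such a $\mathcal W$.

Under $\mathbb Q$, the conditional law $\pi$ of $\mathbf U$ has potential

$$\tfrac12\sum_l\mathrm{tr}(\mathbf U\boldsymbol\Delta_l\mathbf U^T\mathbf E_l),\qquad \boldsymbol\Delta_l=\mathrm{diag}\big(1/p_i^{(l)}-1/p_j^{(l)}\big)_{i\in J}.$$

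Differentiating twice along a geodesic bounds its Hessian by $2\sum_l\|\boldsymbol\Delta_l\|\|\mathbf E_l\|\le Cr\sqrt{nk}=o(k)$. Flipping the signs of column $j$ and one other column preserves $\pi$, so $\mathbf u$ has mean zero. Fact 1 gives

$$\mathrm E_\pi|\mathbf z^T\mathbf u|^q\le(Cq/k)^{q/2}\|\mathbf z\|^q. \tag{16}$$

**Step 2: harmonic expansion of the likelihood ratio.** Under $\mathbb Q$, the matrices $\mathbf O_l=\mathbf W_l^{-1/2}\mathbf X^{(l)}$ are independent of each other and of $(\mathbf U,\mathcal W)$. Each is distributed as $d$ rows of a Haar matrix in $SO(n)$. The standardized samples of source $j$ in block 1 form the vector $\sqrt n\,x\boldsymbol\omega$, where

$$x^2=\frac{\mathbf u^T\mathbf W_1\mathbf u}{n\sigma^2}=1+o(1),\qquad \boldsymbol\omega=\mathbf O_1^T\mathbf v,\qquad \mathbf v=\frac{\mathbf W_1^{1/2}\mathbf u}{\|\mathbf W_1^{1/2}\mathbf u\|}.$$

With $\boldsymbol\xi$ uniform on $\{\pm1\}^n$, we have $d\mathbb P/d\mathbb Q=\mathrm E_{\boldsymbol\xi}\,\varphi(\boldsymbol\omega^T\boldsymbol\xi/\sqrt n)$, where

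$$\varphi(t)=(1-\tau^2)^{-n/2}\exp\Big(n\,\frac{t^2-\tau^2-(t-\tau x)^2}{2(1-\tau^2)}\Big).$$

By the Funk–Hecke formula, the degree-$q$ harmonic component of this ratio is $a_q(x)\mu_q(\boldsymbol\omega)$. Here $\mu_q$ is the degree-$q$ component of the law of $\boldsymbol\xi/\sqrt n$, and

$$a_q(x)=c_n\int_{-1}^1P_q(t)\varphi(t)(1-t^2)^{(n-3)/2}\,dt,\qquad c_n\le\sqrt n.$$

Apply $ye^{1-y}\le1$ to $y=(1-t^2)/(1-\tau^2)$. It gives $\varphi(t)(1-t^2)^{(n-3)/2}\le Ce^{-n(t-\tau x)^2/2}$. Together with (15), this yields

$$0\le a_0\le C,\qquad |a_q|\le C^q(\tau+\sqrt{q/n})^q\quad(q\ge1). \tag{17}$$

To bound $\mu_q$ for $q\le n$, let $f$ be a homogeneous harmonic polynomial of degree $q$ with mean square one on the sphere of radius $\sqrt n$. Its Gaussian mean square is at most $(1+2q/n)^q\le3^q$. As an eigenfunction of the Ornstein–Uhlenbeck generator, it contains only Hermite terms of total degree $q$. By the Cauchy–Schwarz inequality,

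$$(\mathrm Ef(\boldsymbol\xi))^2\le3^q\sum_{|\alpha|=q}\prod_{t=1}^nb_{\alpha_t}^2.$$

Only multi-indices whose nonzero entries are at least four contribute, and there are at most $2^qn^{q/4}$ of them. Hence

$$\mu_1=\mu_2=\mu_3=0,\qquad \|\mu_q\|_2^2\le C^qn^{q/4}. \tag{18}$$

**Step 3: averaging over $\pi$.** Put $D=\lfloor N^{\varepsilon/50}\rfloor$ and

$$\mathbf J_q=\mathrm E_\pi\big[a_q(x)\mu_q(\mathbf O_1^T\mathbf v)\,\mathbf u\mathbf u^T\big],\qquad \ell_q=\mathrm{tr}\,\mathbf J_q.$$

For two independent draws from $\pi$, the mean of $\mu_q(\mathbf O_1^T\mathbf v)\mu_q(\mathbf O_1^T\mathbf v')$ over $\mathbf O_1$ is $\|\mu_q\|_2^2P_q(\mathbf v^T\mathbf v')$. Also $|\mathbf v^T\mathbf v'|\le C|\mathbf z^T\mathbf u'|$, where $\mathbf z$ is the restriction of $\mathbf W_1\mathbf u/n$ to $J$ and has bounded norm.

Combining (15)–(18), for $4\le q\le2D$ both $\mathrm E\|\mathbf J_q\|_F^2$ and $\mathrm E\ell_q^2$ are at most

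$$\big[Cn^{1/4}(\tau^2+q/n)\sqrt{q/k}\,\big]^q\le(CDN^{-\varepsilon/8})^{2q}. \tag{19}$$

The last inequality uses (13) and $\tau^8\le C\kappa^2$.

Let $\mathbf w$ have degree at most $D$. By Fact 2, its quadratic forms are orthogonal to all components with $q>2D$. With all expectations conditional on $\mathcal W$,

$$\ell_0\,\mathrm E_{\mathbb P}(\mathbf w^T\mathbf u)^2=\sum_{q\le2D}\mathrm E_{\mathbb Q}[\mathbf w^T\mathbf J_q\mathbf w],\qquad \ell_0\,\mathrm E_{\mathbb P}\|\mathbf w\|^2=\sum_{q\le2D}\mathrm E_{\mathbb Q}[\ell_q\|\mathbf w\|^2].$$

Fix $\mathbf O_2,\dots,\mathbf O_M$, apply Hölder's inequality with exponents $D+1$ and $1+1/D$, and then use (14) and (19). After averaging over the fixed matrices, each term with $q\ge4$ is bounded in modulus by

$$e^8(CD^3N^{-\varepsilon/8})^q\,\mathrm E_{\mathbb Q}\|\mathbf w\|^2 .$$

These terms sum to at most $CN^{-\varepsilon/4}\mathrm E_{\mathbb Q}\|\mathbf w\|^2$. By (16) and (17), $\mathbf J_0\preceq(C/k)\mathbf I\preceq CN^{-\varepsilon/4}\mathbf I$.

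Finally, $\ell_0$ is the likelihood ratio of $\mathcal W$, so $\mathbb P(\ell_0<N^{-\varepsilon/8})\le N^{-\varepsilon/8}$. Outside this event, comparing the two sums proves (6). ∎

## Appendix B. Proofs of Lemma 1 and Proposition 1

A bar denotes the deterministic target of a matrix, and $\delta$ its deviation from that target. Deviations need not have mean zero.

**Inversion.** Let $\bar{\mathbf H}\succeq\mathbf I$ be diagonal and $\bar{\boldsymbol\Phi}=\bar{\mathbf H}^{-1}$. Suppose that $\|\delta\mathbf H\|\prec\vartheta\le R^{-1}$ and $\delta\mathbf H=\mathcal N(v)$ with $v\ge N^{-1/2}$. We claim that

$$\mathrm{Inv}(\mathbf H)=\bar{\boldsymbol\Phi}-\bar{\boldsymbol\Phi}\,\delta\mathbf H_L\bar{\boldsymbol\Phi}+\mathcal N(\vartheta v),\qquad \|\mathrm{Inv}(\mathbf H)\|\prec1. \tag{20}$$

Indeed, (7) gives

$$\delta\boldsymbol\Phi_k=(\mathbf I-\mathbf H_0^{-1}\mathbf H_k)\,\delta\boldsymbol\Phi_{k-1}-\mathbf H_0^{-1}\delta\mathbf H_k\bar{\boldsymbol\Phi},$$

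and the factor in parentheses has norm $\prec\vartheta$. This proves the norm bound. Now unroll the recursion. The initial error contributes norm $\prec\vartheta^{L+1}\le\vartheta v$. For $k<L$, the matrix $\delta\mathbf H_k\bar{\boldsymbol\Phi}$ is multiplied by an independent factor of norm $\prec\vartheta$. For $k=L$, replacing $\mathbf H_0^{-1}$ by $\bar{\boldsymbol\Phi}$ leaves a term of the same kind. This proves (20).

**Proof of Lemma 1.** We use the matrix Bernstein inequality [18] in the following form. A sum of independent centred $d\times d$ matrices $\mathbf Z_t$ with $\|\mathbf Z_t\|\le b$ has norm $\prec\nu+b$, where $\nu^2$ bounds the norms of $\sum\mathrm E\mathbf Z_t\mathbf Z_t^T$ and $\sum\mathrm E\mathbf Z_t^T\mathbf Z_t$. By [19] and (2), linear forms and centred quadratic forms of the sources have $L^q$ norms at most $C_q$ times the Euclidean norm of their coefficients.

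Consider a summand $y\,\mathbf P\mathbf s\mathbf s'^T\mathbf Q$, where $\mathbf s,\mathbf s'$ are source vectors, possibly equal, and each moment of the scalar $y$ is bounded. We may take $\mathbf P,\mathbf Q$ square. Let $\alpha$ be the bracket in (12). Hölder's inequality bounds both matrix variances of the summand by $C\alpha^2$. Its norm has $L^q$ norm at most $C_q\|\mathbf P\|_F\|\mathbf Q\|_F\le C_q\sqrt d\,\alpha$.

Truncation at $N^a\sqrt d\,\alpha$ changes no summand w.o.p. and changes the mean negligibly. A batch average therefore deviates from its mean by $\prec\alpha(N^{-1/2}+\sqrt d/N)\le2\alpha N^{-1/2}$.

Taking $y=1$ shows that sample covariances of the sources have error $\mathcal N(N^{-1/2})$, and thus spectral error $\prec\sqrt{d/N}$. This proves the claim about MF1. The recursion (7) respects congruence, so (20) gives $\mathbf A^T\boldsymbol\Omega\mathbf A=\mathbf I+\mathcal N(N^{-1/2})$. The formula for $\widehat{\mathbf C}_l\boldsymbol\Omega$ follows.

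In (8), condition on $\mathbf G'$ and write it in source coordinates. Let $\mathbf G''$ be its symmetric part and $\mathbf D=\mathrm{diag}(p_i^{(l)})$. The two terms in the bracket have means $2\,\mathrm{diag}(\gamma_i^{(l)}G'_{ii})+4\mathbf D\mathbf G''\mathbf D$ and $4\mathbf D\mathbf G''\mathbf D$. Apply the preceding bound with $y=\mathrm{tr}(\mathbf G'\boldsymbol\Xi_a)/\|\mathbf G'\|_F$. Half the average is then $\mathrm{diag}(\gamma_i^{(l)}G'_{ii})+\mathcal N(\|\mathbf G\|_FN^{-1/2})$.

Finally, $\max_i|G'_{ii}-G_{ii}|\prec\|\mathbf G\|_FN^{-1/2}$. The last factor $\boldsymbol\Omega$ is independent and adds another $\mathcal N(\|\mathbf G\|_FN^{-1/2})$. ∎

**Proof of Proposition 1.**

*Step 1: (F2) implies (F3).* Divide the indices into $O(\log N)$ shells $\{i:2^a\le\lambda_i<2^{a+1}\}$. If $b\le a$, shells $a$ and $b$ each contain at most $4^{a+1}V(h)$ indices. Apply (F2) with the weight on the side of shell $a$. Both blocks of $\delta\mathbf F$ between these shells then have norm $\prec2^{-a}\sqrt{4^{a+1}V(h)/N}=2\eta$. Summing over the blocks gives (F3).

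*Step 2: products supply (F4).* Suppose that (F1) and (F2) hold and $\eta\le R^{-1}$. Both properties pass to products of a constant number of independent factors. For (F2), this follows from

$$\delta(\mathbf F\mathbf F')=\delta\mathbf F\,\mathbf F'+\bar{\mathbf F}\,\delta\mathbf F'=\mathbf F\,\delta\mathbf F'+\delta\mathbf F\,\bar{\mathbf F}', \tag{21}$$

because diagonal matrices commute with $\boldsymbol\Lambda$.

Expand a product of $L$ copies of $\bar{\mathbf F}+\delta\mathbf F$. Every term containing $\bar{\mathbf F}$ has Frobenius norm $\prec\|\bar{\mathbf F}\|_F\le Ch\eta\sqrt N$. The remaining term has Frobenius norm $\prec\sqrt d\,\eta^L$, which is smaller for large $L$.

Now let $\mathbf F,\mathbf F'$ in (21) be two such products. Row $i$ of the middle expression has norm

$$\prec\frac{\|\mathbf F'\|_F}{\lambda_i\sqrt N}+f_i\eta\prec\frac{\eta h}{\lambda_i}.$$

The last expression gives the same bound for columns. A product of $2L$ copies is therefore an $h$-filter.

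*Step 3: induction.* The identity is a $1$-filter, since all $\rho_i$ are bounded. Let $\mathbf F$ be an $h$-filter with $\eta=\eta(h)\le R^{-4}$. Put $h'=h/R$, $\boldsymbol\Lambda'=\mathrm{diag}(h'+\rho_i)$ and $v=1/(h'\sqrt N)$.

The entries of $\boldsymbol\Delta=\mathbf D_a-c_a\mathbf I$ are bounded in modulus by $\rho_i$. The matrix $\mathbf Z=\mathbf F\widehat{\boldsymbol\Delta}\mathbf F'$ has target $\bar{\mathbf F}^2\boldsymbol\Delta$, of norm at most $Ch$. By (F2),

$$\delta\mathbf Z=\mathbf F\,\delta\boldsymbol\Delta\,\mathbf F'+\delta\mathbf F\,\boldsymbol\Delta\mathbf F'+\bar{\mathbf F}\boldsymbol\Delta\,\delta\mathbf F'=\mathcal N(N^{-1/2}).$$

With two further copies of $\mathbf F$,

$$h'\delta\mathbf Y_a=\mathbf F\,\delta\mathbf Z\,\mathbf F'+\delta\mathbf F\,\bar{\mathbf Z}\mathbf F'+\bar{\mathbf F}\bar{\mathbf Z}\,\delta\mathbf F'.$$

Each term is $\mathcal N(N^{-1/2})$. The first has norm $\prec h\eta$ by (12) and (F4), and the other two have norm $\prec h\eta$ by (F3). Thus

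$$\delta\mathbf Y_a=\mathcal N(v),\qquad \|\delta\mathbf Y_a\|\prec R\eta,\qquad \|\bar{\mathbf Y}_a\|\le CR.$$

Put $y_i=f_i^4\rho_i/h'$. Then $\bar{\mathbf H}=\mathrm{diag}(1+y_i^2)$ and

$$\delta\mathbf H=\sum_a\big(\bar{\mathbf Y}_a\delta\mathbf Y_a'+\delta\mathbf Y_a\bar{\mathbf Y}_a+\delta\mathbf Y_a\delta\mathbf Y_a'\big). \tag{22}$$

Hence $\delta\mathbf H=\mathcal N(Rv)$ and $\|\delta\mathbf H\|\prec R^2\eta$. By (20), $\boldsymbol\Phi=\mathrm{Inv}(\mathbf H)$ satisfies

$$\delta\boldsymbol\Phi=-\bar{\boldsymbol\Phi}\,\delta\mathbf H_L\bar{\boldsymbol\Phi}+\mathcal N(R^3\eta v). \tag{23}$$

Since $(h'+\rho_i)f_i^4\le h'(1+y_i)$ and $|(\bar{\mathbf Y}_a)_{ii}|\le y_i$, we have

$$\|\boldsymbol\Lambda'\bar{\mathbf F}^4\bar{\boldsymbol\Phi}\|\le2h',\qquad \|\boldsymbol\Lambda'\bar{\mathbf F}^4\bar{\boldsymbol\Phi}\bar{\mathbf Y}_a\|\le2h',\qquad \|\bar{\mathbf Y}_a\bar{\boldsymbol\Phi}\|\le1.$$

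Multiply (23) on the left by $\boldsymbol\Lambda'\bar{\mathbf F}^4$, which has norm at most $Ch$. By (22) and these three bounds, the leading term becomes $\mathcal N(h'v)$. The remainder becomes $\mathcal N(R^4\eta h'v)$. As $R^4\eta\le1$, and the same argument applies on the right,

$$\boldsymbol\Lambda'\bar{\mathbf F}^4\delta\boldsymbol\Phi=\mathcal N(N^{-1/2}),\qquad \delta\boldsymbol\Phi\,\bar{\mathbf F}^4\boldsymbol\Lambda'=\mathcal N(N^{-1/2}). \tag{24}$$

No power of $R$ is lost here, so no such loss accumulates over the scales.

Let $\mathbf P,\mathbf P'$ be independent products of four copies of $\mathbf F$. Then

$$\boldsymbol\Lambda'\delta(\mathbf P\boldsymbol\Phi\mathbf P')=(\boldsymbol\Lambda'\delta\mathbf P)\boldsymbol\Phi\mathbf P'+(\boldsymbol\Lambda'\bar{\mathbf F}^4\delta\boldsymbol\Phi)\mathbf P'+\bar{\mathbf F}^4\bar{\boldsymbol\Phi}(\boldsymbol\Lambda'\delta\mathbf P').$$

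This is $\mathcal N(N^{-1/2})$ by (24), (F2) and $\boldsymbol\Lambda'\preceq\boldsymbol\Lambda$. The mirror expansion gives the other half of (F2) at scale $h'$.

The target entries of $\mathbf P\boldsymbol\Phi\mathbf P'$ are $f_i^8/(1+f_i^8\rho_i^2/h'^2)$. They lie between $f_i^8/(1+\rho_i^2/h'^2)$ and $1/(1+\rho_i^2/h'^2)$, which gives (F1). Since $\eta(h')\le R\eta\le R^{-3}$, Step 2 completes the induction. There are only $T$ levels, so the constants stay bounded. ∎

## Appendix C. Proof of Proposition 2

Suppose that $\mathbf F_0,\dots,\mathbf F_t$ are filters and $\eta(h_t)\le R^{-3}$. By (F1), (F3) and Weyl's inequality, w.o.p.

$$\#\{i:\rho_i\le h_s/C\}\le n_s\le\#\{i:\rho_i\le Ch_s\}\qquad(s\le t),$$

and $n_0=d$. It follows that

$$\widehat V_t\le CV(h_t),\qquad V(h_t)\le CR^2\widehat V_t. \tag{25}$$

For the second inequality, assign $i$ to the last level $s\le t$ with $\rho_i\le h_s/C$, or to level $0$ if there is none. At most $n_s$ indices are assigned to level $s$, and each satisfies $(h_t+\rho_i)^{-2}\le CR^2h_s^{-2}$.

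(i) Let $s$ be the first level with $\eta(h_s)>R^{-4}$, if one exists. Since $\eta(1)^2\le d/N$, we have $s\ge1$. By Proposition 1, (25) applies at level $s$, so $\widehat V_s>NR^{-11}$. No level $t\ge s$ is therefore accepted.

At an accepted level, $\mathbf F_t$ is thus a filter and (25) holds. The conditions on its singular values force one $f_i\ge0.7$ and all the others to be at most $0.3$. The dominant eigenvalue is then simple and real, and its left eigenvector is $\mathbf e_i+O(\|\delta\mathbf F_t\|)$ up to scale. In source coordinates this eigenvector is the gain vector. Hence $\mathrm{ISR}_i\prec V(h_t)/N\le CR^2\widehat V_t/N$.

(ii) Let $\delta=\min_{i\ne j}\|\boldsymbol\theta_i-\boldsymbol\theta_j\|$, so that $\delta^{-2}\le V_j^\theta$. Take a centre within $1/N$ of $\boldsymbol\theta_j$ and the largest scale $h_t\le\delta/C_1$, where $C_1$ is a large constant. Then $V(h_t)\le CR^2V_j^\theta\le CNR^{-12}$, so Proposition 1 and (25) apply. By (F1), $f_j=1-o(1)$ and $f_i\le1/8$ for $i\ne j$. Level $t$ is accepted, with score at most $CR^2V_j^\theta$. ∎

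## Appendix D. Proof of Proposition 3

Write $\kappa=\kappa_j$. Choose a block $l$ attaining this maximum, and write $\gamma_i=\gamma_i^{(l)}$. By hypothesis, every $k\ge2$ satisfies

$$r_j(k)^{-2}\le N^{1-\varepsilon}/k\qquad\text{or}\qquad k\le\kappa N^{(1-\varepsilon)/2}. \tag{26}$$

If $\kappa^2\le N^{\varepsilon-1}$, the first alternative always holds. Then $r_j(2)\ge\kappa$, and the variance family already has $V_j^\theta\le2V_j$.

Assume now that $\kappa^2>N^{\varepsilon-1}$, and put $h_*=(\kappa/\sqrt N)^{1/2}$. Then $N^{-1/2}\le h_*\le CN^{-1/4}$. In each family we follow a centre within $1/N$ of $\boldsymbol\theta_j$. Every family contains the variance measurements. Splitting the sum $V(h_*)$ according to (26), with $k=1$ in the second class, gives

$$V(h_*)\le C\big(N^{1-\varepsilon}\log d+\kappa N^{(1-\varepsilon)/2}h_*^{-2}\big),\qquad\text{so}\qquad \eta(h_*)\le CR^{-25}. \tag{27}$$

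Put $\eta_0=R^{-20}$. At all scales $h_t\ge h_*/R$, we have $\eta(h_t)\le\eta_0/R$, and Proposition 1 applies.

**Step 1: strong kurtosis implies a distant signature.** We claim that w.o.p., in the enlarged family,

$$|\gamma_i|\ge2\kappa\quad\Longrightarrow\quad\|\boldsymbol\theta_i-\boldsymbol\theta_j\|\ge a_i:=(|\gamma_i|/\sqrt N)^{1/2}. \tag{28}$$

This is immediate if $\|\mathbf p_i-\mathbf p_j\|\ge a_i$. Otherwise, choose $h_t\in[Ra_i,R^2a_i]$. The variance filter $\mathbf F_t$ has diagonal entries $1+o(1)$ at $i$ and $j$, and $\|\mathbf F_t\|_F\le h_t\eta_0\sqrt N$. The signature coordinate that it creates differs between $i$ and $j$ by at least

$$\frac{|\gamma_i|}{3h_t\eta_0\sqrt N}\ge\frac{R^{18}a_i}{3}\ge a_i.$$

This proves (28).

Condition on such an enlarged family. Let $\mathbf F$ be its filter at the largest scale $h\le h_*$, and put $m=h^2V(h)$. Since $\|\boldsymbol\theta_i-\boldsymbol\theta_j\|\le\lambda_i$, (28) gives

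$$|\gamma_i|\le2\kappa\lambda_i^2/h^2\quad\text{for all }i. \tag{29}$$

By (F4), (27) and the monotonicity of $h^2V(h)$,

$$\|\mathbf F\|_F\prec\sqrt m,\qquad \tfrac14\le m\le\eta_0^2\kappa\sqrt N. \tag{30}$$

**Step 2: a random start isolates the target.** Divide $\widehat{\mathbf K}_l$ by $\kappa$ in (10). This does not change $\boldsymbol\Pi$. Write $\boldsymbol\Psi_s=\mathrm{diag}(\mathbf x_s)+\mathbf Z_s$, where $\mathbf x_0=\mathbf 0$ and $x_{s+1,i}=\gamma_i(\mathbf G_s)_{ii}/\kappa$. We show by induction that

$$\|\mathbf x_s\|_\infty\prec1,\qquad \mathbf Z_s=\mathcal N(\nu_s),\qquad \nu_s=\eta_0^{2s}+\eta_0^2/\sqrt m. \tag{31}$$

For $s=0$, this is the standard Gaussian matrix bound $\boldsymbol\Psi_0=\mathcal N(1)$. Given (31), we have $\|\mathbf G_s\|_F\prec\sqrt m+m\nu_s$. By Lemma 1 and (30), $\mathbf Z_{s+1}$ is $\mathcal N(\eta_0^2/\sqrt m+\eta_0^2\nu_s)$, and hence $\mathcal N(\nu_{s+1})$.

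Next, (31) gives $|\mathbf a^T\boldsymbol\Psi_s\mathbf b|\prec\|\mathbf a\|\|\mathbf b\|$ for vectors independent of $\boldsymbol\Psi_s$. Expand row $i$ of the left filter and column $i$ of the right filter. By (F1) and (F4),

$$(\mathbf G_s)_{ii}=f_i^2(\boldsymbol\Psi_s)_{ii}+O_\prec(\eta_0h^2/\lambda_i^2).$$

With $\omega_i=\gamma_if_i^2/\kappa$, (29) now gives

$$x_{s+1,i}=\omega_i(\boldsymbol\Psi_s)_{ii}+O_\prec(\eta_0),\qquad |\omega_i|\le C,\qquad |\omega_j|=1-o(1).$$

This completes the induction.

Put $z_i=(\boldsymbol\Psi_0)_{ii}$. Since $\nu_s\le3\eta_0^2$ for $s\ge1$, the last recursion yields $x_{L,i}=\omega_i^Lz_i+O_\prec(\eta_0)$. For large $L$, we also have $\|\mathbf F\mathbf Z_L\mathbf F\|\prec\sqrt m\,\nu_L\le2\eta_0^2$. Therefore

$$\big\|\mathbf G_L-\mathrm{diag}(f_i^2\omega_i^Lz_i)\big\|\prec\eta_0. \tag{32}$$

As $\mathbf A$ is nearly orthogonal, $(z_i)$ is a Gaussian vector whose covariance has eigenvalues in $[1/4,4]$. With probability at least $1/2$, all $|z_i|$ with $i\ne j$ are at most $C\sqrt{\log N}$. Conditionally on them, $z_j$ has variance at least $1/4$. For any constant $C_1$, it thus exceeds $C_1\sqrt{\log N}$ in modulus with probability at least $N^{-C_2}$.

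Among $N^{C_2+1}$ starts, w.o.p. one therefore makes the $j$-th entry of the diagonal matrix in (32) larger in modulus than one and than twice every other entry. For that start, $\|\boldsymbol\Pi-\mathbf e_j\mathbf e_j^T\|\prec\eta_0$.

**Step 3: the final family.** The matrix $\mathbf G=\mathbf F\boldsymbol\Pi\mathbf F$ has rank one, so $\|\mathbf G\|_F=1+o(1)$ and $G_{jj}=1+o(1)$.

For $i\ne j$, row $i$ and column $i$ of a filter have norm $\prec h/\lambda_i$, and their $j$-th entries are $O_\prec(\eta_0h/\lambda_i)$. Hence $|G_{ii}|\prec\eta_0h^2/\lambda_i^2$. By (29), $|\gamma_iG_{ii}|=o(\kappa)$ uniformly in $i\ne j$.

The appended coordinate thus separates $j$ from every other source by $(1-o(1))\kappa$. Consequently

$$\|\boldsymbol\theta_i-\boldsymbol\theta_j\|^2\ge\|\mathbf p_i-\mathbf p_j\|^2+\kappa^2/2\qquad(i\ne j),$$

and $V_j^\theta\le2V_j$. ∎

## References

[1] Z. Koldovský, J. Málek, P. Tichavský, Y. Deville, S. Hosseini, Blind separation of piecewise stationary non-Gaussian sources, Signal Processing 89 (2009) 2570–2584.

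[2] P. Comon, Independent component analysis, a new concept?, Signal Processing 36 (1994) 287–314.

[3] D.-T. Pham, J.-F. Cardoso, Blind separation of instantaneous mixtures of nonstationary sources, IEEE Transactions on Signal Processing 49 (2001) 1837–1848.

[4] J.-F. Cardoso, D.-T. Pham, Separation of non stationary sources. Algorithms and performance, in: Independent Component Analysis: Principles and Practice, Cambridge University Press, 2001, pp. 158–180.

[5] D.-T. Pham, Blind separation of non stationary non Gaussian sources, in: Proceedings of EUSIPCO, 2002.

[6] A. Auddy, M. Yuan, Large dimensional independent component analysis: statistical optimality and computational tractability, arXiv:2303.18156.

[7] Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, V.D. Calhoun, From quadratic to linear sample complexity in multi-environment independent component analysis, arXiv:2611.06228. Another version is titled "Separation is a Riesz energy: how many environments does ICA need?".

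[8] T. Schramm, A.S. Wein, Computational barriers to estimation from low-degree polynomials, Annals of Statistics 50 (2022).

[9] R. Dudeja, D. Hsu, Statistical-computational trade-offs in tensor PCA and related problems via communication complexity, Annals of Statistics 52 (2024).

[10] J.-F. Cardoso, Source separation using higher order moments, in: Proceedings of ICASSP, 1989.

[11] T. Ma, J. Shi, D. Steurer, Polynomial-time tensor decompositions with sum-of-squares, in: Proceedings of FOCS, 2016.

[12] T. Schramm, D. Steurer, Fast and robust tensor decomposition with applications to dictionary learning, in: Proceedings of COLT, 2017.

[13] N. Agarwal, B. Bullins, E. Hazan, Second-order stochastic optimization for machine learning in linear time, Journal of Machine Learning Research 18 (2017).

[14] L. Erdős, A. Knowles, H.-T. Yau, Averaging fluctuations in resolvents of random band matrices, Annales Henri Poincaré 14 (2013).

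[15] D. Bakry, I. Gentil, M. Ledoux, Analysis and Geometry of Markov Diffusion Operators, Springer, 2014.

[16] G.W. Anderson, A. Guionnet, O. Zeitouni, An Introduction to Random Matrices, Cambridge University Press, 2010.

[17] J. Faraut, Analysis on Lie Groups: An Introduction, Cambridge University Press, 2008.

[18] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Foundations of Computational Mathematics 12 (2012) 389–434.

[19] P. Whittle, Bounds for the moments of linear and quadratic forms in independent variables, Theory of Probability and Its Applications 5 (1960) 302–305.
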